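\documentclass[reqno,11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{Assumption}[theorem]{Assumption}
\newcommand{\cO}{\mathcal O}
\newcommand{\cL}{\mathcal L}
\newcommand{\cC}{\mathcal C}
\newcommand{\cR}{\mathcal R}
\newcommand{\cQ}{\mathcal Q}
\newcommand{\cX}{\mathcal X}
\newcommand{\eps}{\varepsilon}

\begin{document}
\title{Sharp Rates for Randomized Optimal Switching\\ and Its Mirror Descent Flow}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
For the KL-regularized optimal switching problem, Dong (2026) proved a bias bound $O(\lambda\log\frac1\lambda)$, which was believed to be sharp, and the rate $O(\log s/\sqrt s)$ for an annealed mirror descent flow. We determine the true size of both errors. The bias has exact order $\lambda\log\frac1\lambda$ unless it is optimal never to switch. Every temperature schedule $\lambda_s=O(1/s)$ gives the flow the rate $O(\log s/s)$, and there is a single problem with smooth data on which no schedule achieves $o(\log s/s)$. When the switching regions are regular, the logarithm disappears: under fast annealing the error is $(N+o(1))/s$, where $N$ is the expected discounted number of optimal switches, and no schedule gives a smaller constant. In that case we also obtain the first two terms of the bias. The proofs rest on an exact solution of the flow and on an analysis of the boundary layer at the free boundary.
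\end{abstract}

\section{Introduction}
In an optimal switching problem, a controller moves a diffusion between finitely many regimes and pays a fixed cost for each move. The value function $V^*$ solves a system of variational inequalities, and the optimal control acts at the instant when the state reaches a switching region. Such controls are ill suited to gradient-based learning. One remedy is to switch at random times with controlled intensities and to add an entropy penalty with temperature $\lambda$. The intensities can then be optimized by mirror descent while the temperature is lowered.

Two errors arise: the bias of the regularized value $V^\lambda$, and the error of the policy reached by the flow at time $s$. This paper gives matching upper and lower bounds for both, and exact constants when the free boundaries are regular.

\subsection{Literature Review}
Entropy-regularized control in continuous time was introduced to reinforcement learning in \cite{WZZ}. It was carried over to optimal stopping in \cite{Dong24} and to switching among many regimes in \cite{HLYZ}, where $V^\lambda\to V^*$ is proved without a rate. The closest work to ours is that of Dong \cite{Dong}, whose model and flow we adopt. It shows that $0\le V^\lambda-V^*\le C\lambda\log\frac1\lambda$, leaves sharpness open, and proves the rate $O(\log s/\sqrt s)$ for the schedule $\lambda_s=(1+s)^{-1/2}$. Its constant-temperature estimate yields $O(\log^2s/s)$ if the temperature is tuned to a horizon $s$ known in advance. The method is the Lyapunov argument of Kerimkulov et al.\ \cite{KLSSZ} and of Sethi, \v Si\v ska and Zhang \cite{SSZ}. The latter obtain $O(1/s)$ for drift control with finitely many actions. There the optimal policy has finite relative entropy, whereas an instantaneous switch has infinite relative entropy.

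Our starting point is the central path property of Hessian gradient flows \cite{ABB}. M\"uller and Cayci \cite{MC} showed that, in a finite Markov decision process, the unregularized natural gradient flow runs through the optimal policies of the regularized problems, and they used this to find sharp rates. A related linearization on path space, for drift control, appears in \cite{BCRW}. Theorem \ref{thm_path} is a version of this known principle for switching intensities and arbitrary schedules.

The regularized HJB system is an exponential penalization of an obstacle problem; for error estimates of other penalty schemes, see \cite{RZ}. A scalar equation of the same type governs the thermal equilibrium measure of a Coulomb gas. Assuming a $C^{1,1}$ free boundary, Armstrong and Serfaty \cite{AS} proved for it a logarithm-free estimate, two-sided bounds on the density in the contact set, Gaussian tails and a bulk expansion. Step 2 of Section \ref{sec_pf_exp} proves the counterparts of their bounds for our system. Our counterexample has a contact set with infinitely many components, in the spirit of Schaeffer \cite{Sch}.

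\subsection{Our Contribution}
First, under the assumptions of \cite{Dong} alone, we prove that the bias has exact order $\lambda\log\frac1\lambda$ whenever switching is of any use (Theorem \ref{thm_order}). For regular switching regions we identify the coefficients of both $\lambda\log\frac1\lambda$ and $\lambda$. We also show that the Gibbs policy itself loses only $(N+o(1))\lambda$ in the original problem (Theorem \ref{thm_exp}).

Second, again under the assumptions of \cite{Dong} alone, we improve the rate of the flow to $O(\log s/s)$, with no knowledge of the horizon. We prove that no schedule can improve this in general (Theorem \ref{thm_rate}).

Third, for regular switching regions we remove the logarithm. The best error over all schedules is $(N+o(1))/s$, and it is attained, for instance, by $\lambda_s=(1+s)^{-2}$ and by $\lambda_s\equiv0$ (Theorem \ref{thm_exact} and Corollary \ref{cor}).

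Section 2 describes the model. Section 3 states the results on the bias, and Section 4 those on the flow. All of them are proved in Section 5, using two lemmas from the appendix.

\medskip
\noindent{\bf Notations.} $\cO\subset\mathbb R^d$ is a bounded domain with smooth boundary, and $\mathbb I_m=\{1,\dots,m\}$ with $m\ge2$. We fix a finite $p>d$ and put $\cX=(W^{2,p}(\cO)\cap W^{1,p}_0(\cO))^m\subset C^1(\bar\cO)^m$. Inequalities between vectors are componentwise, $\|u\|_\infty=\max_i\sup|u_i|$ and $\|u\|_1=\sum_i\int_\cO|u_i|$. In an expression for regime $i$, $\sum_j$ runs over $j\ne i$. Differential relations hold almost everywhere. We write $D(x|y)=x\log\frac xy-x+y$. Positive constants $c,C$ may change between occurrences.

\section{Problem Setup}
We recall the two problems of \cite{Dong}, and then extend the randomized one to general reference intensities.

\subsection{Classical Optimal Switching Problem}
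A control $\xi=(\tau_k,\kappa_k)_{k\ge1}$ consists of stopping times $0\le\tau_1\le\tau_2\le\cdots$ tending to infinity and $\mathcal F_{\tau_k}$-measurable regimes $\kappa_k\ne\kappa_{k-1}$, where $\kappa_0=i$. Let $I_t$ be the regime at time $t$, let
\[
dX_t=b_{I_t}(X_t)\,dt+\sigma(X_t)\,dB_t,\qquad X_0=x,
\]
and let $\tau_\cO$ be the exit time of $X$ from $\cO$. The value function is
\[
V_i^*(x)=\inf_\xi\mathbb E^\xi_{i,x}\Big[\int_0^{\tau_\cO}e^{-rt}L_{I_t}(X_t)\,dt+\sum_{\tau_k<\tau_\cO}e^{-r\tau_k}G_{\kappa_{k-1}\kappa_k}\Big].
\]
The following assumption, taken from \cite{Dong}, is always in force.

\begin{Assumption}\label{ass}
The functions $b_i$, $\sigma$ and $L_i\ge0$ are $C^1$ and bounded, with bounded derivatives. The matrix $a=\sigma\sigma^T$ is uniformly positive definite, and $r>0$. Moreover $G_{ii}=0$, and $G_{ij}>0$ and $G_{ij}+G_{jk}>G_{ik}$ whenever $i\ne j$ and $j\ne k$.
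\end{Assumption}

Let $\cL_i=\frac12\operatorname{tr}(a\nabla^2)+b_i\cdot\nabla$ and $A^{ij}[u]=u_i-u_j-G_{ij}$. Define
\[
g_{ij}=-A^{ij}[V^*],\qquad f_i=(\cL_i-r)V_i^*+L_i .
\]
The HJB variational inequalities read
\begin{equation}\label{VI}
f_i\ge0,\qquad g_{ij}\ge0,\qquad f_i\min_{j\ne i}g_{ij}=0 .
\end{equation}
The switching regions are $S_{ij}=\{g_{ij}=0\}$ for $j\ne i$. We put $S_i=\bigcup_{j\ne i}S_{ij}$ and $\cC_i=\cO\setminus S_i$. Let $3\eta_0>0$ be the least of the numbers $G_{ij}$ and $G_{ij}+G_{jk}-G_{ik}$ with $i\ne j$, $j\ne k$. Since $g_{ij}=G_{ij}$ on $\partial\cO$ and $g_{ij}+g_{jk}\ge g_{ik}+3\eta_0$, we have, for $i\ne j$,
\begin{equation}\label{sep}
g_{ij}(x)\le\eta_0\quad\Longrightarrow\quad x\in\cO\ \text{ and }\ g_{jk}(x)\ge2\eta_0\text{ for all }k\ne j .
\end{equation}
In particular, $S_{ij}$ is a compact subset of $\cC_j$.

We use the classical verification theorem: if $V\in\cX$ satisfies \eqref{VI}, with $f,g$ formed from $V$ and $f$ bounded, then $V=V^*$. Indeed, by It\^o's formula for Sobolev functions \cite[Ch.~2]{Kry}, $V$ is at most the cost of any control. Equality holds for the control $\xi^*$ that switches from $i$ to $j$ on reaching $S_{ij}$, and the switching times of $\xi^*$ do not accumulate, by \eqref{sep}. The existence of such a $V$ is part of Lemma \ref{lem_apriori}.

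We call the problem \emph{nontrivial} if $f\not\equiv0$. Equivalently, never switching is suboptimal from some initial state.

\subsection{Randomized Switching Problem}
A policy $\pi=(\pi^{ij})_{i\ne j}$ is a family of bounded measurable functions $\pi^{ij}\ge0$. Under $\pi$, the regime jumps from $i$ to $j$ at rate $\pi^{ij}(X_t)$. For bounded $\ell=(\ell_i)$, put
\[
\cR^\pi[\ell]_i(x)=\mathbb E^\pi_{i,x}\int_0^{\tau_\cO}e^{-rt}\ell_{I_t}(X_t)\,dt .
\]
This is the unique solution $u\in\cX$ of $(r-\cL_i)u_i+\sum_j\pi^{ij}(u_i-u_j)=\ell_i$. We specify $\ell$ by writing its $i$-th component. For $\lambda\ge0$, the regularized cost of $\pi$ is
\begin{equation}\label{eval}
V^{\pi,\lambda}=\cR^\pi\Big[L_i+\sum_j\big(\pi^{ij}G_{ij}+\lambda D(\pi^{ij}|1)\big)\Big].
\end{equation}
We set $V^\lambda=\inf_\pi V^{\pi,\lambda}$, and write $V^\pi=V^{\pi,0}$ for the cost of $\pi$ in the original problem.

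To treat flows with arbitrary initial data we need a slightly larger family of problems. For $K\ge1$, let $\cQ_K$ be the set of pairs $(q,\rho)=((q^{ij})_{i\ne j},(\rho_i)_i)$ of continuous functions on $\cO$ such that
\[
q^{ij}\ge1/K,\qquad \sum_jq^{ij}\le\rho_i\le K .
\]
Given such a pair and an inverse temperature $\theta>0$, consider the system
\begin{equation}\label{HJB}
(\cL_i-r)W_i+L_i=\frac1\theta\Big(\sum_j\bar\pi_\theta^{ij}-\rho_i\Big),\qquad \bar\pi^{ij}_\theta=q^{ij}e^{\theta A^{ij}[W]},
\end{equation}
and the penalty $H^\pi=\cR^\pi\big[\sum_jD(\pi^{ij}|q^{ij})+\rho_i-\sum_jq^{ij}\big]\ge0$.

\begin{theorem}\label{thm_hjb}
System \eqref{HJB} has a unique solution $W^\theta\in\cX$. It satisfies $0\le W^\theta\le(\|L\|_\infty+K/\theta)/r$ and
\[
W^\theta=\min_\pi\,(V^\pi+\theta^{-1}H^\pi),
\]
and the minimum is attained at $\bar\pi_\theta$.
\end{theorem}

For the \emph{standard pair} $q^{ij}=1$, $\rho_i=m-1$, we have $W^{1/\lambda}=V^\lambda$, and $\bar\pi_{1/\lambda}$ is the Gibbs policy of \cite[Section 2]{Dong}.

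\section{The Difference between $V^\lambda$ and $V^*$}
We study the scaled bias and the loss of the Gibbs policy,
\[
U^\theta=\theta(W^\theta-V^*),\qquad E^\theta=V^{\bar\pi_\theta}-V^* .
\]
In the next two statements, the constants depend only on $K$ and the data of the problem.

\begin{lemma}\label{lem_apriori}
For $\theta\ge1$ we have $\|W^\theta\|_{W^{2,p}}\le C$ and $\bar\pi_\theta^{ij}\le C\theta$. Moreover $V^*\in\cX$, $f$ is bounded, and \eqref{VI} holds.
\end{lemma}

\begin{theorem}\label{thm_order}
For a fixed pair $(q,\rho)$, the function $E^\theta$ is non-increasing in $\theta>0$, and
\[
0\le\theta E^\theta\le U^\theta\le C\log\theta\qquad(\theta\ge2).
\]
If the problem is nontrivial, there are $c,\theta_*>0$ such that
\[
\|E^\theta\|_1\ge c/\theta,\qquad \|U^\theta\|_1\ge c\log\theta\qquad(\theta\ge\theta_*).
\]
\end{theorem}

For the standard pair, the upper bound is the estimate of \cite{Dong}. The lower bound shows that $\|V^\lambda-V^*\|_\infty\asymp\lambda\log\frac1\lambda$ for every nontrivial problem.

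To find the constants we need some regularity. Define the continuous functions
\[
h_{ij}=L_i-L_j+(b_i-b_j)\cdot\nabla V_j^*-rG_{ij}.
\]
On $\{g_{ij}<\eta_0\}$ we have $f_j=0$ by \eqref{sep}, and therefore
\begin{equation}\label{eq_g}
(\cL_i-r)g_{ij}=h_{ij}-f_i .
\end{equation}
Thus $h_{ij}=f_i\ge0$ in the interior of $S_{ij}$. It is the cost per unit time of delaying the switch.

\begin{Assumption}[Regular switching regions]\label{reg}
For each $i$, the sets $S_{ij}$, $j\ne i$, are pairwise disjoint. Each of them is empty or is the closure of an open set with $C^1$ boundary, and $h_{ij}>0$ on $S_{ij}$.
\end{Assumption}

The last two conditions are the usual ones for a nondegenerate obstacle problem without singular points \cite{Caf}. For a simple example, take $\cO=(-1,1)$, $m=2$, $\cL_i=d^2/dx^2$, $r=G_{12}=G_{21}=1$, $L_2=0$ and $L_1=1+h$, where $h=1/(\cosh(1-\delta)-1)$ and $0<\delta<1$. Then $V_2^*=0$, $g_{12}=h(\cosh((|x|-\delta)_+)-1)$ and $S_{12}=[-\delta,\delta]$.

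\begin{lemma}\label{lem_lin}
Let Assumption \ref{reg} hold, let $\ell$ be bounded, and let $\varphi_{ij}\in C(S_{ij})$. There is a unique $u$ with $u_i\in C(\bar\cO)\cap W^{2,p}_{\rm loc}(\cC_i)$ such that
\[
(\cL_i-r)u_i=-\ell_i\ \text{ in }\cC_i,\qquad u_i-u_j=\varphi_{ij}\ \text{ on }S_{ij},\qquad u_i=0\ \text{ on }\partial\cO .
\]
It is given by
\[
u_i(x)=\mathbb E^{\xi^*}_{i,x}\Big[\int_0^{\tau_\cO}e^{-rt}\ell_{I_t}(X_t)\,dt+\sum_{\tau_k<\tau_\cO}e^{-r\tau_k}\varphi_{\kappa_{k-1}\kappa_k}(X_{\tau_k})\Big].
\]
\end{lemma}

Let $N$ be the solution for $\ell=0$ and $\varphi_{ij}=1$, so that
\[
N_i(x)=\mathbb E^{\xi^*}_{i,x}\sum_{\tau_k<\tau_\cO}e^{-r\tau_k}.
\]
Let $M$ be the solution for $\ell=\rho$ and $\varphi_{ij}=\log(h_{ij}/q^{ij})-1$. Finally, let $\psi\in C^1(\mathbb R)$ be the bounded solution of
\begin{equation}\label{ode}
\psi''=e^{\psi-t_+^2/2}-1_{\{t<0\}} ,
\end{equation}
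whose existence and uniqueness are shown in Section \ref{sec_pf_exp}. Put $\beta_i=0$ outside $S_i$, $\beta_i=1$ in the interior of $S_i$, and $\beta_i=1+\psi(0)$ on $\partial S_i$.

\begin{theorem}\label{thm_exp}
Let Assumption \ref{reg} hold. Let $\theta_n\to\infty$, and let $(q_n,\rho_n)\in\cQ_K$ converge uniformly to $(q,\rho)$. Compute $U^{\theta_n}$ and $E^{\theta_n}$ with the pair $(q_n,\rho_n)$. Then $U^{\theta_n}-N\log\theta_n$ and $\theta_nE^{\theta_n}$ are bounded in the supremum norm, and at every point of $\bar\cO$
\[
U^{\theta_n}-N\log\theta_n\to M+\beta,\qquad \theta_nE^{\theta_n}\to N .
\]
In particular, for the standard pair, pointwise as $\lambda\to0$,
\[
V^\lambda=V^*+N\lambda\log\tfrac1\lambda+(M+\beta)\lambda+o(\lambda),\qquad V^{\bar\pi_{1/\lambda}}=V^*+N\lambda+o(\lambda).
\]
\end{theorem}

In the regular case, then, the logarithm comes entirely from the entropy charge, and the Gibbs policy is better than its regularized value suggests. Without regularity this can fail, even for smooth data.

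\begin{theorem}\label{thm_ex}
There are a problem with $d=1$, $m=2$ and $C^\infty$ data satisfying Assumption \ref{ass}, and a sequence $s_n\to\infty$, with the following property. For every $K$ there is $n_0$ such that, for all $(q,\rho)\in\cQ_K$ and $n\ge n_0$,
\[
\|E^{s_n}\|_\infty\ge\frac{\log s_n}{25\,s_n}.
\]
\end{theorem}

\section{Mirror Descent Flow}
A \emph{schedule} is a continuous function $s\mapsto\lambda_s\in[0,\infty)$ on $[0,\infty)$. It need not be positive or monotone. Given $Z_0\in C_b(\cO)^{m(m-1)}$, the mirror descent flow of \cite{Dong} is
\begin{equation}\label{flow}
\partial_sZ_s^{ij}=A^{ij}[V^{\pi_s,\lambda_s}]-\lambda_sZ_s^{ij},\qquad \pi_s^{ij}=e^{Z_s^{ij}} .
\end{equation}
All rates below refer to this parametrization of time. Define
\[
\Lambda_s=\exp\int_0^s\lambda_u\,du,\qquad \theta_s=\frac1{\Lambda_s}\int_0^s\Lambda_u\,du\le s,
\]
\[
q_s^{ij}=e^{Z_0^{ij}/\Lambda_s},\qquad \rho_{s,i}=\sum_j\Big(1+\frac{e^{Z_0^{ij}}-1}{\Lambda_s}\Big).
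\]
Since $\Lambda_s\ge1$ and the exponential is convex, $(q_s,\rho_s)\in\cQ_K$ with $K=me^{\|Z_0\|_\infty}$.

\begin{theorem}\label{thm_path}
The flow \eqref{flow} has a unique global solution. For every $s>0$, $\pi_s$ is the optimal policy $\bar\pi_{\theta_s}$ for the pair $(q_s,\rho_s)$. In particular, if $Z_0=0$, then $\pi_s$ is the standard Gibbs policy at temperature $1/\theta_s$.
\end{theorem}

The results of Section 3 therefore transfer to the flow. We begin with those that need no regularity.

\begin{theorem}\label{thm_rate}
The following hold for every schedule, with constants that depend only on the data and on $\|Z_0\|_\infty$.
\begin{enumerate}
\item Whenever $\theta_s\ge2$,
\[
0\le V^{\pi_s}-V^*\le V^{\pi_s,\lambda_s}-V^*\le C\Big(\frac1{\theta_s}+\lambda_s\Big)\log\theta_s .
\]
If $\lambda_s\le\alpha/(1+s)$ for all $s$, the right side is at most $C(1+2\alpha)\dfrac{\log s}{s}$ for $s\ge2(1+\alpha)$.
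\item If the problem is nontrivial, then $\|V^{\pi_s}-V^*\|_1\ge c/s$ for $s\ge\theta_*$.
\item For the problem of Theorem \ref{thm_ex}, $\|V^{\pi_{s_n}}-V^*\|_\infty\ge\dfrac{\log s_n}{25\,s_n}$ for $n\ge n_0$.
\end{enumerate}
\end{theorem}

So $\log s/s$ is the best uniform rate available under Assumption \ref{ass}. Since $n_0$ does not depend on the schedule, this remains true for schedules tuned to the horizon. For regular problems, the smaller order in part 2 is attained.

\begin{theorem}\label{thm_exact}
Let Assumption \ref{reg} hold. For every $Z_0$ and every schedule,
\[
\liminf_{s\to\infty}s\,(V^{\pi_s}-V^*)\ge N\quad\text{pointwise}.
\]
If $\theta_s\to\infty$, then $\|V^{\pi_s}-V^*\|_\infty=O(1/\theta_s)$ and $\theta_s(V^{\pi_s}-V^*)\to N$ pointwise. Moreover, uniformly on $\bar\cO$,
\[
V^{\pi_s,\lambda_s}-V^{\pi_s}=\lambda_s\big(N\log\theta_s+O(1)\big).
\]
\end{theorem}

\begin{corollary}\label{cor}
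Let Assumption \ref{reg} hold. The following limits hold pointwise as $s\to\infty$, and the left sides remain uniformly bounded.
\begin{enumerate}
\item If $s\lambda_s\to\alpha\in[0,\infty)$, then $s(V^{\pi_s}-V^*)\to(1+\alpha)N$.
\item If $\lambda_s\,s\log s\to0$, then also $s(V^{\pi_s,\lambda_s}-V^*)\to N$.
\item If $\lambda_s=(1+s)^{-1/2}$, then $\sqrt s\,(V^{\pi_s}-V^*)\to N$ and $\frac{\sqrt s}{\log s}(V^{\pi_s,\lambda_s}-V^*)\to N/2$.
\end{enumerate}
\end{corollary}

Part 3 shows that the rate in \cite{Dong} is exact for the schedule used there. Parts 1 and 2 show that it is best to lower the temperature much faster. As in \cite{Dong}, these statements assume exact policy evaluation; they do not address the role of the temperature under sampling noise.

\section{Proofs of all Main Results}
We use the maximum principle in Bony's form \cite{Bony}: if $u\in W^{2,p}_{\rm loc}$ has a local maximum at $x_0$, then $\operatorname{ess\,liminf}_{x\to x_0}\cL_iu\le0$. The linear $W^{2,p}$ theory that we need is in \cite[Ch.~9]{GT}.

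\subsection{Proof of Theorem \ref{thm_hjb}}
Let $\omega=(\|L\|_\infty+K/\theta)/r$. As in \cite{HLYZ,Dong}, we truncate: replace $A^{ij}[W]$ in \eqref{HJB} by $\min(A^{ij}[W],\omega)$. The nonlinearity is now bounded and continuous, so Schauder's fixed point theorem gives a solution $W\in\cX$. The right side of \eqref{HJB} is at least $-K/\theta$, so $W\le\omega$.

Suppose that $\min_{i,x}W_i(x)$ is negative and attained at $(i,x_0)$. Near $x_0$ we have $A^{ij}[W]<0$ for all $j\neq i$, so the right side is nonpositive and $\cL_iW_i\le rW_i<0$. This contradicts the maximum principle. Hence $0\le W\le\omega$, and the truncation is inactive.

For any solution $W$ of \eqref{HJB} and any policy $\pi$, subtracting the equations gives
\[
V^\pi+\theta^{-1}H^\pi-W=\theta^{-1}\cR^\pi\Big[\sum_jD(\pi^{ij}|\bar\pi_\theta^{ij})\Big].
\]
This proves the variational formula, and hence uniqueness.\qed

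\subsection{Proof of Lemma \ref{lem_apriori}}
We combine a maximum-point argument from \cite[Section 5]{Dong} with interpolation. Write $W=W^\theta$ and $P=\theta^{-1}\max_{i\ne j,\,x}e^{\theta A^{ij}[W](x)}$. By \eqref{HJB},
\begin{equation}\label{w2p}
\|W\|_{W^{2,p}}\le C(1+P).
\end{equation}
Suppose that $P>1$, and let the maximum be attained at $(i,j,x_0)$. Then $A^{ij}[W](x_0)>0$, so $x_0\in\cO$. At $x_0$, for each $k\ne j$,
\[
A^{jk}[W]=A^{ik}[W]-A^{ij}[W]-(G_{ij}+G_{jk}-G_{ik})<0,
\]
where $A^{ii}=0$. So at $x_0$ the right side of the $j$-th equation is nonpositive, while that of the $i$-th is at least $P/K-K$. The function $\cL_i(W_i-W_j)$ is continuous by \eqref{HJB}. Hence
\[
0\ge\cL_i(W_i-W_j)(x_0)\ge P/K-C(1+\|\nabla W\|_\infty).
\]
In all cases, then, $P\le C(1+\|\nabla W\|_\infty)$. Since $\|\nabla W\|_\infty\le\eps\|W\|_{W^{2,p}}+C_\eps\|W\|_\infty$, estimate \eqref{w2p} gives $P+\|W\|_{W^{2,p}}\le C$.

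Along some sequence $\theta\to\infty$, $W^\theta$ converges uniformly, and weakly in $\cX$, to a limit $V$. From $A^{ij}[W^\theta]\le\theta^{-1}\log(C\theta)$ we get $A^{ij}[V]\le0$. The right side of the $i$-th equation lies in $[-K/\theta,C]$. It tends to zero locally uniformly on the open set where $\max_{j\ne i}A^{ij}[V]<0$. Thus $V$ satisfies \eqref{VI} with bounded $f$, and $V=V^*$ by verification.\qed

\subsection{Proof of Theorem \ref{thm_order}}
The definitions of $f$ and $g$ give
\begin{gather}
V^\pi-V^*=\cR^\pi\Big[f_i+\sum_j\pi^{ij}g_{ij}\Big]\ge0,\label{gap}\\
(\cL_i-r)U_i^\theta=\sum_j\bar\pi_\theta^{ij}-\rho_i-\theta f_i,\qquad \bar\pi_\theta^{ij}=q^{ij}e^{U_i^\theta-U_j^\theta-\theta g_{ij}} .\label{eq_U}
\end{gather}
By Theorem \ref{thm_hjb}, $U^\theta=\min_\pi[\theta(V^\pi-V^*)+H^\pi]=\theta E^\theta+H^{\bar\pi_\theta}$. Therefore $0\le\theta E^\theta\le U^\theta$, and
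\begin{equation}\label{concave}
U^{\theta'}-U^\theta\le(\theta'-\theta)E^\theta\qquad(\theta,\theta'>0).
\end{equation}
Adding \eqref{concave} to the same inequality with $\theta$ and $\theta'$ exchanged shows that $E^\theta$ is non-increasing.

By \eqref{eq_U} and Lemma \ref{lem_apriori}, we have $(\cL_i-r)U_i^\theta\ge-K$ in $\cC_i$ and $U^\theta_i-U^\theta_j\le\log(C\theta)$ on $S_{ij}$. Lemma \ref{lem_comp} with $\eta=0$ gives $U^\theta\le C\log\theta$.

Now suppose that $f_i\not\equiv0$. Since $E^\theta\ge0$, \eqref{gap} implies
\begin{equation}\label{ineq_E}
\Big(r-\cL_i+\sum_j\bar\pi^{ij}_\theta\Big)E_i^\theta\ge f_i .
\end{equation}
Take $\mu=C\theta$ with $\sum_j\bar\pi_\theta^{ij}\le\mu$. By comparison, $E_i^\theta\ge u_\mu$, where $(r+\mu-\cL_i)u_\mu=f_i$ in $\cO$ and $u_\mu=0$ on $\partial\cO$. We have $0\le\mu u_\mu\le\|f_i\|_\infty$. So $u_\mu$ is bounded in $W^{2,p}$ and tends to zero uniformly as $\mu\to\infty$, hence also weakly in $W^{2,p}$. It follows that
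\[
\mu\int_\cO u_\mu=\int_\cO f_i+\int_\cO(\cL_i-r)u_\mu\to\int_\cO f_i>0 .
\]
This proves $\|E^\theta\|_1\ge c/\theta$ for large $\theta$. By \eqref{concave}, $U^{2\theta}-U^\theta\ge\theta E^{2\theta}$, so $\|U^{2\theta}\|_1\ge\|U^\theta\|_1+c/2$. Iterating gives the logarithmic lower bound.\qed

\subsection{Proof of Lemma \ref{lem_lin}}
Given $v\in\prod_iC(S_i)$, let $u_i$ equal $v_i$ on $S_i$, vanish on $\partial\cO$, and solve $(\cL_i-r)u_i=-\ell_i$ in $\cC_i$. Since $\cC_i$ satisfies an exterior cone condition, this Dirichlet problem has a unique solution in the stated class \cite[Theorem 9.30]{GT}. Map $v$ to the vector whose $i$-th component is $u_j+\varphi_{ij}$ on $S_{ij}$.

The solution of $(\cL_j-r)w=0$ in $\cC_j$ with boundary value $1$ is less than $1$ in $\cC_j$, and $S_{ij}$ is a compact subset of $\cC_j$. The map is therefore a contraction in the supremum norm, and its fixed point gives the unique solution. It\^o's formula along $\xi^*$ gives the representation. The series converges because $N\le V^*/\min_{i\ne j}G_{ij}$.\qed

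\subsection{Proof of Theorem \ref{thm_exp}}\label{sec_pf_exp}
Write $\theta=\theta_n$, $U=U^{\theta_n}$ and $\bar\pi=\bar\pi_{\theta_n}$. Throughout, $n$ is large and the constants do not depend on $n$. By Theorem \ref{thm_order} and \eqref{eq_U},
\begin{equation}\label{crude}
0\le U\le C\log\theta,\qquad \bar\pi^{kl}\le\theta^Ce^{-\theta g_{kl}}\quad(k\ne l).
\end{equation}
In Steps 1--3 we fix $i\ne j$ with $S=S_{ij}\ne\emptyset$, and write $g=g_{ij}$, $h=h_{ij}$ and $\cL=\cL_i$. Choose $\delta\in(0,\eta_0)$ so small that, on $\{g\le\delta\}$, both $h\ge c$ and $g_{ik}\ge c$ for $k\ne i,j$. Put $\Gamma=\{0<g<\delta\}$. Since $\partial S$ is a null set, \eqref{eq_g} gives
\begin{equation}\label{obst}
f_i=h1_S,\qquad (\cL-r)g=h1_{\Gamma}\qquad\text{on }\{g<\delta\}.
\end{equation}

\medskip\noindent{\it Step 1. Two barriers.}
Let $x_n\in\partial S$ tend to $x_0$, and let $\eps_n\to0$ be positive. With $\nu$ the outer unit normal of $S$ at $x_0$, put
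\[
\cL^0=\tfrac12\operatorname{tr}(a(x_0)\nabla^2),\qquad t=t(\zeta)=\Big(\frac{2h(x_0)}{\nu^Ta(x_0)\nu}\Big)^{1/2}\nu\cdot\zeta\quad(\zeta\in\mathbb R^d).
\]
Then $\cL^0F(t)=h(x_0)F''(t)$ for functions $F$ of one variable. We claim that
\begin{equation}\label{blow}
\eps_n^{-2}g(x_n+\eps_n\zeta)\to t_+^2/2\quad\text{in }C^1_{\rm loc}(\mathbb R^d).
\end{equation}
Lemma \ref{lem_cpt} gives compactness. By \eqref{obst} and the $C^1$ regularity of $\partial S$, any limit $\hat g$ vanishes on $\{t<0\}$ and solves $\cL^0\hat g=h(x_0)1_{\{t>0\}}$. Then $\hat g-t_+^2/2$ is $\cL^0$-harmonic on $\mathbb R^d$ and vanishes on a half-space, so it is zero. This proves \eqref{blow}.

Given $x_n'\in\Gamma$ with $g(x_n')\to0$, let $x_n$ be a nearest point of $S$. Apply \eqref{blow} along subsequences, with $\eps_n=|x'_n-x_n|$. Since $(x_n'-x_n)/\eps_n\to\nu$, we find that $g\asymp\operatorname{dist}(\cdot,S)^2$ near $S$, and that $\nabla g^Ta\nabla g/g-4h\to0$ uniformly as $g\to0$. So $\phi=g^{1/4}$ satisfies
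\[
\cL\phi=g^{-3/4}\Big(\frac14\cL g-\frac3{32}\,\frac{\nabla g^Ta\nabla g}{g}\Big)=g^{-3/4}\Big(-\frac h8+o(1)\Big)\quad\text{as }g\to0 .
\]
After decreasing $\delta$, we have $\cL\phi\le-cg^{-3/4}$ on $\Gamma$. For $v\in W^{2,p}_{\rm loc}(\Gamma)\cap C(\bar\Gamma)$ and $\omega>0$, the maximum principle now gives
\begin{equation}\label{bar1}
\cL v\ge-\omega\text{ and }v\le\omega\text{ in }\Gamma,\quad v\le0\text{ on }\partial S\quad\Longrightarrow\quad v\le C\omega\phi\text{ in }\Gamma .
\end{equation}

The second barrier is $\Xi_{ij}=\exp(-(\theta g)^{1/4})=\exp(-\theta^{1/4}\phi)$. By convexity of the exponential, $\cL\Xi_{ij}\ge-\theta^{1/4}\Xi_{ij}\cL\phi\ge c\theta^{1/4}g^{-3/4}\Xi_{ij}$. Hence, for large $\theta$,
\begin{equation}\label{bar2}
(\cL-r)\Xi_{ij}\ge c\theta(\theta g)^{-3/4}e^{-(\theta g)^{1/4}}\ge c\theta e^{-\theta g/2}\quad\text{in }\Gamma .
\end{equation}

\medskip\noindent{\it Step 2. The intensity is of order $\theta$ on all of $S$.}
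Let $y=U_i-U_j-\log\theta$. By \eqref{sep}, \eqref{eq_U} and \eqref{crude}, $(\cL_j-r)U_j$ is bounded on $\{g<\eta_0\}$. Interior estimates give $|\nabla U_j|\le C\log\theta$ on $\{g\le\delta\}$. Subtracting the equations for $U_i$ and $U_j$, we get
\begin{equation}\label{eq_y}
\cL y=\bar\pi^{ij}-\theta h1_S+O(\log\theta),\qquad \bar\pi^{ij}=\theta q_n^{ij}e^{y-\theta g}\qquad\text{on }\{g<\delta\}.
\end{equation}
Lemma \ref{lem_apriori} gives $y\le C$ on $S$, so \eqref{bar1} yields $y\le C+C\phi\log\theta$. Since $\phi\log\theta=(\theta g)^{1/4}\theta^{-1/4}\log\theta$, it follows that $y\le C+\theta g/2$. By \eqref{bar2}, there is $C_1$ such that
\begin{equation}\label{tail}
\bar\pi^{ij}\le C\theta e^{-\theta g/2}\le C_1(\cL-r)\Xi_{ij}\quad\text{in }\Gamma .
\end{equation}
Let $\underline y=\min_Sy$. By \eqref{eq_y} and \eqref{tail}, we may apply \eqref{bar1} to $\underline y-y-C_1(1-\Xi_{ij})$ with $\omega=C\log\theta$. Altogether,
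\begin{equation}\label{two}
\underline y-C_1-C\phi\log\theta\le y\le C+C\phi\log\theta\quad\text{on }\{g<\delta\}.
\end{equation}
Within distance $O(\theta^{-1/2})$ of $S$, the term $\phi\log\theta$ tends to zero.

We claim that $\underline y$ is bounded below. Otherwise, along a subsequence, $\underline y=y(x_n)\to-\infty$ with $x_n\in S$ and $x_n\to x_0$. Consider $y(x_n+\theta^{-1/2}\zeta)-\underline y$. By \eqref{eq_y}, \eqref{two} and $\bar\pi^{ij}\le C\theta$, Lemma \ref{lem_cpt} applies and gives a subsequential limit $v\ge-C_1$. In particular $e^y\to0$ locally uniformly in $\zeta$. Along a further subsequence, the rescaled indicator of $S$ converges a.e.\ to $1_H$, where $H$ is $\mathbb R^d$ or a half-space. Thus
\[
\tfrac12\operatorname{tr}(a(x_0)\nabla^2v)=-h(x_0)1_H .
\]
After a linear change of variables the operator is the Laplacian, and the spherical means of $v$ tend to $-\infty$. This contradicts $v\ge-C_1$. Hence
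\begin{equation}\label{ybdd}
|y|\le C+C\phi\log\theta\quad\text{on }\{g<\delta\}.
\end{equation}

\medskip\noindent{\it Step 3. The boundary layer.}
Let $\tilde y=y-\log(h/q^{ij})$, and let $x_n\in\partial S$ tend to $x_0$. By \eqref{blow}, \eqref{eq_y}, \eqref{ybdd} and Lemma \ref{lem_cpt} applied to $y$, every subsequence of $\tilde y(x_n+\theta^{-1/2}\zeta)$ has a further subsequence that converges locally uniformly. The limit is a bounded $W^{2,p}_{\rm loc}$ solution of
\begin{equation}\label{layer}
\cL^0v=h(x_0)\big(e^{v-t_+^2/2}-1_{\{t<0\}}\big)\quad\text{in }\mathbb R^d .
\end{equation}
Such a solution is unique. Indeed, the difference $w$ of two of them satisfies $\cL^0w=kw$, with $k$ bounded and $k\ge c1_{\{t<0\}}$. It\^o's formula gives, for every $T>0$,
\[
|w(\zeta)|\le\|w\|_\infty\,\mathbb E\exp\Big(-c\int_0^T1_{\{\nu\cdot(\zeta+\sigma(x_0)B_u)<0\}}\,du\Big).
\]
The right side tends to zero as $T\to\infty$, because a one-dimensional Brownian motion spends infinite time in each half-line.

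By uniqueness, $v$ is invariant under translations orthogonal to $\nu$. So $v=\psi(t)$, where $\psi$ is a bounded solution of \eqref{ode}; the same argument shows that there is only one. It also shows that zero is the only bounded entire solution of $\cL^0v=h(x_0)(e^v-1)$. This is the limit equation when we rescale about a fixed interior point $x_0$ of $S$. We conclude that
\begin{equation}\label{lim1}
\tilde y\to0\ \text{ in the interior of }S,\qquad \tilde y\to\psi(0)\ \text{ on }\partial S .
\end{equation}
Next, fix $T>0$ and let $\theta g(x_n')=T$. By Step 1, a nearest point $x_n\in\partial S$ is within $O(\theta^{-1/2})$ of $x_n'$. By \eqref{blow}, any subsequential limit $\zeta$ of $\theta^{1/2}(x_n'-x_n)$ satisfies $t(\zeta)=\sqrt{2T}$. Therefore
\begin{equation}\label{lim2}
\sup_{\{\theta g=T\}}\big|\tilde y-\psi(\sqrt{2T})\big|\to0 .
\end{equation}

We now show that $\psi(+\infty)=-1$. The function $z=\psi-t_+^2/2$ solves $z''=e^z-1$ on $\mathbb R$, so $\frac12(z')^2-(e^z-1-z)$ is constant. A subsequence of the translates $z(\cdot-k)$, $k\to\infty$, converges in $C^1_{\rm loc}$ to a bounded entire solution, which is zero. So the constant is zero. For $t>0$ this says that
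\[
\tfrac12(\psi')^2-t\psi'=e^{\psi-t^2/2}-1-\psi .
\]
Since $\psi$ is bounded and $\psi''=O(e^{-t^2/2})$, we have $t\psi'\to0$ as $t\to+\infty$. Hence $\psi\to-1$.

\medskip\noindent{\it Step 4. The global expansion.}
Choose $\delta$ and $C_1$ to work for all pairs $(i,j)$, with $\delta<\min g_{ij}$ when $S_{ij}$ is empty. Put
\[
R=U-N\log\theta-M,\qquad \Xi_i=\sum_j\Xi_{ij}=\sum_je^{-(\theta g_{ij})^{1/4}} .
\]
In $\cC_i$ we have $(\cL_i-r)R_i=\sum_j\bar\pi^{ij}+\rho_i-\rho_{n,i}$. On $\{g_{ij}\ge\delta\}$, both $\bar\pi^{ij}$ and $(\cL_i-r)\Xi_{ij}$ tend to zero uniformly; here we use \eqref{crude} and the boundedness of $\nabla g_{ij}$ and $\cL_ig_{ij}$. Together with \eqref{tail}, this gives
\begin{equation}\label{sub}
(\cL_i-r)R_i\ge-o(1),\qquad(\cL_i-r)(C_1\Xi_i-R_i)\ge-o(1),\quad\text{uniformly in }\cC_i .
\end{equation}
On $\partial\cO$ we have $R=0$ and $\Xi=o(1)$.

Fix again a pair with $S_{ij}\neq\emptyset$. On $S_{ij}$ we have $R_i-R_j=\tilde y+1$, which is bounded by \eqref{ybdd}. Applying Lemma \ref{lem_comp} with $\eta=0$ to $R$ and to $C_1\Xi-R$, we obtain $\|R\|_\infty\le C$.

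Since $\{g\le\delta\}$ is a compact subset of $\cC_j$, the gradient $\nabla N_j$ is bounded there, and so $\cL(N_i-N_j)$ is bounded on $\Gamma$. By \eqref{bar1}, $|N_i-N_j-1|\le C\phi$ on $\Gamma$. Now
\[
R_i-R_j=y-(N_i-N_j-1)\log\theta-(M_i-M_j).
\]
By \eqref{lim2} and the continuity of $M$, this converges to $1+\psi(\sqrt{2T})$ uniformly on $\{\theta g=T\}$. On the same set, $\Xi_i=e^{-T^{1/4}}+o(1)$. We apply Lemma \ref{lem_comp} to $R$ and to $C_1\Xi-R$ once more, now with $\eta=T/\theta$. This gives
\[
\limsup_{n\to\infty}\ \max_i\ \sup_{\cC_i^{T/\theta}}|R_i|\le C\Big(\big|1+\psi(\sqrt{2T})\big|+e^{-T^{1/4}}\Big),
\]
with $C$ independent of $T$. Each point of $\cC_i$ lies in $\cC_i^{T/\theta}$ for large $n$. Letting $T\to\infty$, we get $R_i\to0$ in $\cC_i$. On $S_{ij}\subset\cC_j$, we have $R_i=R_j+\tilde y+1\to\beta_i$ by \eqref{lim1}. This proves the statements about $U$.

\medskip\noindent{\it Step 5. The loss of the Gibbs policy.}
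Fix $\gamma>0$, and apply the result just proved to the sequence $\gamma\theta_n$, with the same pairs $(q_n,\rho_n)$. Then $U^{\gamma\theta}-U^\theta$ is uniformly bounded and converges pointwise to $N\log\gamma$. By \eqref{concave},
\[
U^{\gamma\theta}-U^\theta\le(\gamma-1)\,\theta E^\theta .
\]
The choice $\gamma=\frac12$ shows that $\theta E^\theta$ is uniformly bounded. For $\gamma>1$ we get $\liminf\theta E^\theta\ge N\frac{\log\gamma}{\gamma-1}$, and for $\gamma<1$ we get $\limsup\theta E^\theta\le N\frac{\log\gamma}{\gamma-1}$. Let $\gamma\to1$.\qed

\subsection{Proof of Theorem \ref{thm_ex}}
We construct a sequence of very short intervals on which delaying the switch is costly. At inverse temperature $s_n$, the Gibbs policy will almost ignore the $n$-th interval.

\medskip\noindent{\it Step 1. The data.}
Take $\cO=(-2,2)$, $\cL_1=\cL_2=d^2/dx^2$, $r=G_{12}=G_{21}=1$ and $L_2=0$. For $n\ge1$, let $x_n=2^{-n}$ and $l_n=2^{-n}/20$. The intervals $\{|x-x_n|\le4l_n\}$ are disjoint and lie in $(0,1)$. Let $\chi_n$ be a smooth function with values in $[0,1]$, equal to $1$ for $|x-x_n|\le l_n$ and to $0$ for $|x-x_n|\ge2l_n$. For $\delta_n\in(0,l_n/2)$, put
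\[
g^{(n)}=\chi_n\cdot\big(\cosh((|x-x_n|-\delta_n)_+)-1\big),\qquad f^{(n)}=1_{\{|x-x_n|\le\delta_n\}},
\]
and $h^{(n)}=(g^{(n)})''-g^{(n)}+f^{(n)}$. Then $h^{(n)}=1$ for $|x-x_n|\le l_n$. So $h^{(n)}$ is smooth, and each of its $C^k$ norms is bounded independently of $\delta_n$. Choose $\eps_n>0$ such that $\eps_n\|h^{(n)}\|_{C^n}\le2^{-n}$ for all $\delta_n\in(0,l_n/2)$.

Next, choose $s_n>n$ so large that the number $\delta_n$ defined by
\begin{equation}\label{ch1}
12\,s_nl_n\eps_n\delta_n=\log s_n
\end{equation}
satisfies $\delta_n<l_n/2$ and
\begin{equation}\label{ch2}
l_n^{-4}s_n^{1/4}\big(\delta_n+(\eps_ns_n)^{-1/2}\big)\le1/n .
\end{equation}
Let $g^{(0)}$ be smooth and convex, with $g^{(0)}=0$ on $[-1,1]$ and $g^{(0)}(\pm2)=1$. Define
\[
g=g^{(0)}+\sum_{n\ge1}\eps_ng^{(n)},\qquad L_1=1+(g^{(0)})''-g^{(0)}+\sum_{n\ge1}\eps_nh^{(n)} .
\]
Then $L_1\in C^\infty(\bar\cO)$, $L_1\ge0$, $g\in W^{2,\infty}(\cO)$ and $0\le g\le1$. The pair $V=(1-g,0)$ belongs to $\cX$ and has
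\[
f_1=\sum_n\eps_nf^{(n)},\qquad f_2=0,\qquad g_{12}=g,\qquad g_{21}=2-g .
\]
It satisfies \eqref{VI}, so it equals $V^*$.

\medskip\noindent{\it Step 2. The intensity near $x_n$.}
Let $(q,\rho)\in\cQ_K$, $\theta=s_n$ and $U=U^\theta$. The constants below depend only on $K$. By \eqref{eq_U}, $U_2''-U_2\ge-K$, so $0\le U_2\le K$.

On the two intervals of radius $l_n$ centered at $z=x_n\pm3l_n$, we have $g=f_1=0$, and hence $U_1''\ge K^{-1}e^{U_1-K}-K$. We use the Keller--Osserman barrier \cite{Kel,Oss}
\[
\bar u(x)=\log\big(Ke^K(8+K)\big)-2\log\big(l_n^2-(x-z)^2\big).
\]
It satisfies the opposite differential inequality and tends to infinity at the endpoints. So $U_1\le\bar u$, and $U_1(x_n\pm3l_n)\le C+4\log(1/l_n)$.

Between these two points, $-U_1''\le K+\theta f_1$. The Green function of $-d^2/dx^2$ on this interval is at most $3l_n/2$. By \eqref{ch1}, on this interval
\[
U_1\le C+4\log(1/l_n)+3\theta l_n\eps_n\delta_n=C+4\log(1/l_n)+\tfrac14\log s_n .
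\]
On $J_n=\{|x-x_n|\le l_n\}$ we have $g\ge\frac{\eps_n}2(|x-x_n|-\delta_n)_+^2$. By \eqref{eq_U} and \eqref{ch2},
\begin{equation}\label{mass}
\int_{J_n}\bar\pi_\theta^{12}\le Cl_n^{-4}s_n^{1/4}\big(\delta_n+(\eps_ns_n)^{-1/2}\big)\le C/n .
\end{equation}

\medskip\noindent{\it Step 3. The loss.}
By \eqref{ineq_E}, the function $w=E_1^\theta\ge0$ satisfies $-w''\ge f_1-(1+\bar\pi^{12}_\theta)w$. The Green function of $J_n$ with pole $x_n$ is $\frac12(l_n-|x-x_n|)$, which is at least $l_n/4$ for $|x-x_n|\le\delta_n$. Using \eqref{mass}, we obtain
\[
\|w\|_\infty\ge w(x_n)\ge\tfrac12l_n\eps_n\delta_n-(l_n^2+C/n)\|w\|_\infty .
\]
By \eqref{ch1}, the first term on the right equals $\log s_n/(24s_n)$. The claim follows for $n\ge n_0(K)$.\qed

\subsection{Proof of Theorem \ref{thm_path}}
For two policies and two temperatures, \eqref{eval} gives
\[
V^{\pi,\lambda}-V^{\tilde\pi,\tilde\lambda}=\cR^\pi\Big[\sum_j\Big((\tilde\pi^{ij}-\pi^{ij})A^{ij}[V^{\tilde\pi,\tilde\lambda}]+\lambda D(\pi^{ij}|1)-\tilde\lambda D(\tilde\pi^{ij}|1)\Big)\Big].
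\]
The operators $\cR^\pi:L^\infty\to\cX$ are uniformly bounded over bounded sets of policies. So $(Z,\lambda)\mapsto V^{e^Z,\lambda}\in\cX$ is Lipschitz on bounded sets. Thus \eqref{flow} has a unique local $C^1$ solution in $C_b(\cO)^{m(m-1)}$, and it continues as long as it stays bounded.

On the interval of existence, write $V_s=V^{\pi_s,\lambda_s}$ and define the weighted average
\[
\bar V_s=\frac1{\Lambda_s\theta_s}\int_0^s\Lambda_uV_u\,du\in\cX .
\]
Equation \eqref{flow} says that $\partial_s(\Lambda_sZ^{ij}_s)=\Lambda_sA^{ij}[V_s]$. Since $A^{ij}$ is affine,
\begin{equation}\label{int1}
Z_s^{ij}=Z_0^{ij}/\Lambda_s+\theta_sA^{ij}[\bar V_s],\qquad\text{that is,}\qquad\pi_s^{ij}=q_s^{ij}e^{\theta_sA^{ij}[\bar V_s]} .
\end{equation}
Next, by \eqref{eval} and \eqref{flow},
\begin{align*}
(\cL_i-r)V_{s,i}+L_i&=\sum_j\Big(\pi_s^{ij}\big(A^{ij}[V_s]-\lambda_sZ_s^{ij}\big)+\lambda_s(\pi_s^{ij}-1)\Big)\\
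&=\Lambda_s^{-1}\,\partial_s\sum_j\Lambda_s(\pi_s^{ij}-1).
\end{align*}
Multiplying by $\Lambda_s$ and integrating, we get
\begin{equation}\label{int2}
(\cL_i-r)\bar V_{s,i}+L_i=\frac1{\theta_s}\Big(\sum_j\pi_s^{ij}-\rho_{s,i}\Big).
\end{equation}
Equations \eqref{int1} and \eqref{int2} are the system \eqref{HJB} for the pair $(q_s,\rho_s)$. By Theorem \ref{thm_hjb}, $\bar V_s=W^{\theta_s}$ and $\pi_s=\bar\pi_{\theta_s}$. The bound in that theorem, together with \eqref{int1} and $\theta_s\le s$, gives $\|Z_s\|_\infty\le C(1+s)$. So the solution is global.\qed

\subsection{Proof of Theorem \ref{thm_rate}}
Fix $s$, and compute $U^\theta$, $E^\theta$ and $H^\pi$ with the pair $(q_s,\rho_s)$. Theorem \ref{thm_path} and the monotonicity in Theorem \ref{thm_order} give
\begin{equation}\label{transfer}
V^{\pi_s}-V^*=E^{\theta_s}\ge E^s .
\end{equation}
Parts 2 and 3 now follow from Theorems \ref{thm_order} and \ref{thm_ex}, whose bounds are uniform over $\cQ_K$.

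For part 1, observe that
\[
\cR^{\pi_s}\Big[\sum_jD(\pi_s^{ij}|1)\Big]-H^{\pi_s}=\cR^{\pi_s}\Big[\sum_j\pi_s^{ij}\log q_s^{ij}+m-1-\rho_{s,i}\Big].
\]
The right side is bounded when $\theta_s\ge1$, because
\[
\big(\min_{k\ne l}G_{kl}\big)\,\cR^{\pi_s}\Big[\sum_j\pi_s^{ij}\Big]\le V^{\pi_s}\le W^{\theta_s}\le C .
\]
Since $H^{\pi_s}=U^{\theta_s}-\theta_sE^{\theta_s}$, we obtain
\begin{equation}\label{ent}
0\le V^{\pi_s,\lambda_s}-V^{\pi_s}=\lambda_s\big(U^{\theta_s}-\theta_sE^{\theta_s}+O(1)\big).
\end{equation}
Theorem \ref{thm_order} now gives the displayed bound. If $\lambda_u\le\alpha/(1+u)$ for all $u$, then $\Lambda_u/\Lambda_s\ge(u/s)^\alpha$ for $0<u\le s$. Hence $s/(1+\alpha)\le\theta_s\le s$, which gives the last claim of part 1.\qed

\subsection{Proof of Theorem \ref{thm_exact} and Corollary \ref{cor}}
The function $1/\Lambda_s$ is monotone and bounded, so $(q_s,\rho_s)$ converges uniformly as $s\to\infty$. Along any sequence of times tending to infinity, we may therefore apply Theorem \ref{thm_exp} to these pairs. With inverse temperature $s$, it gives $sE^s\to N$, and \eqref{transfer} yields the lower bound. If $\theta_s\to\infty$, we apply it with inverse temperature $\theta_s$. The remaining statements of Theorem \ref{thm_exact} then follow from \eqref{transfer} and \eqref{ent}.

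If $s\lambda_s\to\alpha$, then $\Lambda_{us}/\Lambda_s\to u^\alpha$ for each $u\in(0,1]$. By dominated convergence,
\[
\frac{\theta_s}s=\int_0^1\frac{\Lambda_{us}}{\Lambda_s}\,du\to\frac1{1+\alpha}.
\]
This gives parts 1 and 2 of the corollary. For $\lambda_s=(1+s)^{-1/2}$, integration gives
\[
\theta_s=\sqrt{1+s}-\tfrac12-\tfrac12e^{2-2\sqrt{1+s}},
\]
and part 3 follows.\qed

\appendix
\section{A Comparison Principle and a Compactness Lemma}
For $0\le\eta\le\eta_0$, let $\cC_i^\eta=\{x\in\cO:\min_{j\ne i}g_{ij}(x)>\eta\}$, so that $\cC_i^0=\cC_i$. The first lemma uses the standard device of perturbing by a strict supersolution. It does not require Assumption \ref{reg}.

\begin{lemma}\label{lem_comp}
Let $\omega>0$ and $u_i\in C(\bar\cO)\cap W^{2,p}_{\rm loc}(\cC_i^\eta)$. Suppose that, for all $i\ne j$,
\[
(\cL_i-r)u_i\ge-\omega\ \text{ in }\cC_i^\eta,\qquad u_i-u_j\le\omega\ \text{ on }\{g_{ij}=\eta\},\qquad u_i\le\omega\ \text{ on }\partial\cO .
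\]
Then $u_i\le C\omega$ on $\cC_i^\eta$, where $C$ depends only on the data. If $\eta=0$, the bound holds on all of $\bar\cO$.
\end{lemma}

\begin{proof}
Fix $\mu>\max(1,1/r,1/\eta_0)$ and put $v_i=u_i-\mu\omega(V_i^*+1)$. Suppose that the maximum of $v_i(x)$ over $i\in\mathbb I_m$ and $x\in\overline{\cC_i^\eta}$ is positive, and let it be attained at $(i,x)$. Clearly $x\notin\partial\cO$. In $\cC_i^\eta$ we have
\[
(\cL_i-r)v_i\ge-\omega+\mu\omega(L_i+r)\ge(\mu r-1)\omega>0,
\]
so the maximum principle excludes $x\in\cC_i^\eta$. Hence $g_{ij}(x)=\eta$ for some $j\neq i$, and $x\in\cC_j^\eta$ by \eqref{sep}. But then
\[
v_i(x)-v_j(x)\le\omega-\mu\omega(G_{ij}-\eta)<0,
\]
which contradicts maximality. For the last claim, note that $u_i\le u_j+\omega$ on $S_{ij}\subset\cC_j$.
\end{proof}

\begin{lemma}\label{lem_cpt}
Let $x_n\to x_0\in\cO$, let $\eps_n\to0$ be positive, and let $u_n\in W^{2,p}(\cO)$. Put
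\[
v_n(\zeta)=u_n(x_n+\eps_n\zeta),\qquad F_n(\zeta)=\eps_n^2(\cL_iu_n)(x_n+\eps_n\zeta).
\]
Suppose that $v_n(0)$ is bounded. Suppose also that, on each ball, $v_n$ is bounded below and $F_n$ is bounded, uniformly for large $n$. Then a subsequence of $v_n$ converges in $C^1_{\rm loc}(\mathbb R^d)$, and weakly in $W^{2,p}_{\rm loc}(\mathbb R^d)$, to some $v$. Along it, $F_n$ converges weakly in $L^p_{\rm loc}$ to $\frac12\operatorname{tr}(a(x_0)\nabla^2v)$.
\end{lemma}

\begin{proof}
The rescaled operators are uniformly elliptic with uniformly Lipschitz coefficients, and they converge to $\frac12\operatorname{tr}(a(x_0)\nabla^2)$. The Harnack inequality with right-hand side \cite[Theorems 9.20 and 9.22]{GT} bounds $v_n$ on every ball. The interior estimate \cite[Theorem 9.11]{GT} then bounds $v_n$ in $W^{2,p}_{\rm loc}$. The compact embedding into $C^1_{\rm loc}$ and a diagonal argument finish the proof.
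\end{proof}

\begin{thebibliography}{99}
\bibitem{ABB} F. Alvarez, J. Bolte and O. Brahic, Hessian Riemannian gradient flows in convex programming, \emph{SIAM J. Control Optim.} 43 (2004), 477--501.
\bibitem{AS} S. Armstrong and S. Serfaty, Thermal approximation of the equilibrium measure and obstacle problem, arXiv:1912.13018.
\bibitem{BCRW} Y. Bai, L.-P. Chaintron, Z. Ren and S. Wang, Convex geometry of diffusion laws and gradient flows for stochastic control, arXiv:2610.03487.
\bibitem{Bony} J.-M. Bony, Principe du maximum dans les espaces de Sobolev, \emph{C. R. Acad. Sci. Paris S\'er. A} 265 (1967), 333--336.
\bibitem{Caf} L. A. Caffarelli, The obstacle problem revisited, \emph{J. Fourier Anal. Appl.} 4 (1998), 383--402.
\bibitem{Dong24} Y. Dong, Randomized optimal stopping problem in continuous time and reinforcement learning algorithm, \emph{SIAM J. Control Optim.} 62 (2024), 1590--1614.
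\bibitem{Dong} Y. Dong, Randomized optimal switching problem and related mirror descent flow, arXiv:2606.12875.
\bibitem{GT} D. Gilbarg and N. S. Trudinger, \emph{Elliptic Partial Differential Equations of Second Order}, 2nd ed., Springer, 1983.
\bibitem{HLYZ} Y. Huang, M. Li, X. Yu and Z. Zhou, Continuous-time reinforcement learning for optimal switching over multiple regimes, arXiv:2512.04697.
\bibitem{Kel} J. B. Keller, On solutions of $\Delta u=f(u)$, \emph{Comm. Pure Appl. Math.} 10 (1957), 503--510.
\bibitem{KLSSZ} B. Kerimkulov, J.-M. Leahy, D. \v Si\v ska, \L. Szpruch and Y. Zhang, A Fisher--Rao gradient flow for entropy-regularised Markov decision processes in Polish spaces, arXiv:2310.02951.
\bibitem{Kry} N. V. Krylov, \emph{Controlled Diffusion Processes}, Springer, 1980.
\bibitem{MC} J. M\"uller and S. Cayci, Optimal rates of convergence for entropy regularization in discounted Markov decision processes, arXiv:2406.04163.
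\bibitem{Oss} R. Osserman, On the inequality $\Delta u\ge f(u)$, \emph{Pacific J. Math.} 7 (1957), 1641--1647.
\bibitem{RZ} C. Reisinger and Y. Zhang, Error estimates of penalty schemes for quasi-variational inequalities arising from impulse control problems, arXiv:1901.07841.
\bibitem{Sch} D. G. Schaeffer, Some examples of singularities in a free boundary, \emph{Ann. Scuola Norm. Sup. Pisa Cl. Sci.} (4) 4 (1977), 133--144.
\bibitem{SSZ} D. Sethi, D. \v Si\v ska and Y. Zhang, Entropy annealing for policy mirror descent in continuous time and space, \emph{SIAM J. Control Optim.} 63 (2025), 3006--3041.
\bibitem{WZZ} H. Wang, T. Zariphopoulou and X. Y. Zhou, Reinforcement learning in continuous time and space: a stochastic control approach, \emph{J. Mach. Learn. Res.} 21 (2020), no.~198.
\end{thebibliography}
\end{document}
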